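# Limits of Selective Regularization in Planar Total Generalized Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total generalized variation of order $k$ is designed to choose locally among $k$ levels of regularity. We determine which of these levels it can restore at their optimal rates simultaneously. The setting is denoising on the unit square, with independent Gaussian pixel noise and deterministic, spatially constant weights. Up to logarithmic factors, a set of levels can be served by one choice of weights if and only if it contains at most one level above the first. The obstruction occurs within a single resolution-dependent image, so tuning the weights to the image does not remove it. For weights which are near-optimal on the first level, we find the exact exponents of the trade-off. In particular, with $n$ pixels, weights which are near-optimal on levels one and three give at best the mean squared error $n^{-5/8}$ on level two, up to logarithms, whereas the optimal rate is $n^{-2/3}$. The main tool is a lower bound for the error caused by staircasing.

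**Key words.** total generalized variation, image denoising, adaptivity, staircasing, lower bounds

**AMS subject classifications.** 49N45, 62G08, 68U10

## 1. Introduction.

A widely used way of recovering an image from noisy data $f$ is to compute the solution $u_\alpha$ of

$$\min_{u\in L^2(\Omega)}\ \mathrm{TGV}^k_\alpha(u)+\frac12\|u-f\|_2^2, \tag{1.1}$$

where

$$\mathrm{TGV}^k_\alpha(u)=\sup\Big\{\int_\Omega u\,\mathrm{div}^k v\,\mathrm dx\ \Big|\ v\in\mathcal C^k_{\rm c}(\Omega,\mathrm{Sym}^k(\mathbb R^2)),\ \|\mathrm{div}^l v\|_\infty\le\alpha_l,\ 0\le l<k\Big\} \tag{1.2}$$

is the total generalized variation of Bredies, Kunisch, and Pock [BKP]. They argue informally that this functional picks a suitable order of differentiation in each part of the image and thereby adapts to smoothness up to order $k$ [BKP, Remark 3.9]. Their experiments show a gain from order one to order two and a smaller one from order two to order three. We ask how far this principle can be turned into a theorem about the reconstruction error.

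Let $\Omega=\,]0,1[^2$ be divided into $h^{-2}$ square pixels of width $h$, and let

$$f=Pu^\dagger+\xi. \tag{1.3}$$

Here $u^\dagger$ is the true image, $P$ averages over pixels, and $\xi$ takes independent standard normal values on the pixels. We say that $u^\dagger$ has *regularity level* $j$ if $\|u^\dagger\|_\infty\le1$ and $|D^ju^\dagger|(\Omega)\le1$. Up to logarithms, the best possible worst-case mean squared error on this level is $h^{2j/(j+1)}$. Full adaptivity would mean that one weight vector $\alpha=\alpha(h)$ achieves these rates for all $j=1,\dots,k$.

This is true for $k=2$ and false for every $k\ge3$. Ignoring logarithmic factors, we prove the following for deterministic, spatially constant weights.

1. For each $m\in\{2,\dots,k\}$, there are weights which are optimal on levels $1$ and $m$. They also act locally: if an image of level $1$ has level $m$ on a rectangle, the faster rate holds in the interior of that rectangle (Corollary 3.2).

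2. If $2\le j<m\le k$, no weights are optimal on both levels. For each small $h$ there is a single image, of level $j$ and vanishing on the right half of $\Omega$, for which every $\alpha$ misses either the rate of level $j$ on the left half or the rate of level $m$ on the right half by a power of $h$ (Theorem 5.1).

3. Let $2\le j\le k$ and $0<\gamma<1/(j+1)$. Among the weights which are optimal on level $1$ and restore the zero image with error at most $h^{2-2\gamma}$, the best error on level $j$ is
$$h^{1+(j-1)\gamma} \tag{1.4}$$
(Theorem 5.4). Thus optimality on levels $1$ and $3$ leaves $h^{5/4}$ instead of $h^{4/3}$ on level $2$.

The mechanism is as follows. To remove noise up to a length scale $r$, the higher-order weights must be large. Oscillations of the image on scales well below $r$ are then handled by the first-order term. If its weight is large, they lose contrast. If its weight is small, the noise turns their slopes into staircases. The last effect is the difficult one to quantify, because in the plane white noise and total variation have the same strength on all scales. We isolate one scale by reflecting the noise along thin bands which follow level lines, and we compare the two resulting minimizers by a local change of contrast.

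The closest earlier results concern penalties of a single order. Rates for total variation denoising go back to [MG]. Near-optimal bounds on grids are due to [HR], with minimax lower bounds in [SWT]. In [SWHT], minimax rates up to logarithms are obtained for every order, each with its own penalty. Lower bounds for total variation denoising of images which are constant on rectangles are proved in [CG, Z], and [Z] also contains local error bounds. Qualitative results on staircasing can be found in [Ni, R, J], and [PV] shows that $\mathrm{TGV}^2_\alpha$ reduces to a tilted total variation when $\alpha_0/\alpha_1$ is large. None of these works addresses the compatibility of several orders within one functional. The incompatibility found here contrasts with wavelet shrinkage, which is nearly minimax over a whole range of smoothness classes at once [DJKP].

Several ingredients are borrowed. The upper bound combines the usual argument for oracle inequalities [MG, HR] with a Caccioppoli-type cutoff. The use of Poincaré inequalities on dyadic squares follows [CDPX]. Balancing the noise in a thin region against the cost of moving an interface is familiar from random field models; see [DW].

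Section 2 fixes the notation and collects the tools. The upper bounds are proved in section 3. Section 4 gives lower bounds for three sources of error, and section 5 combines them.

## 2. Cascades and noise.

Throughout, $k\ge2$ is fixed. A number $2^{-i}$, $i\ge0$, is called *dyadic*, and an *$s$-square* is an open square of the grid of dyadic width $s$ in $\Omega$. The pixel width $h$ is dyadic and sufficiently small, and $L=\log(1/h)$. The constants $c,C>0$ and the smallness of $h$ depend only on $k$ and on parameters declared fixed. We write $a\approx b$ if $cb\le a\le Cb$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and

$$\mathcal R=\mathrm{TGV}^k_\alpha,\qquad e=u_\alpha-u^\dagger,\qquad b=Pu^\dagger-u^\dagger.$$

It is convenient to index the weights by the order of differentiation and to introduce an effective weight at scale $r$:

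$$\beta_i=\alpha_{k-i}\quad(1\le i\le k),\qquad \tau(r)=\min_{1\le i\le k}\beta_i\,r^{1-i}.$$

**Definition 2.1.** *For $1\le j\le k$, let $U_j$ be the set of $u\in W^{j-1,1}(\Omega)$ with $\|u\|_\infty\le1$ and $|D^ju|(\Omega)\le1$, and let $U_0=\{0\}$. The* risk on level $j$ *is*

$$\rho_j(\alpha)=\sup_{u^\dagger\in U_j}\mathbb E\|e\|^2.$$

*A family of deterministic weights $\alpha(h)$ is* near-optimal on level $j\ge1$ *if $\rho_j(\alpha(h))\le L^qh^{2j/(j+1)}$ for some $q$ and all small $h$.*

The standard construction with disjoint bumps [T, Chapter 2] shows that no estimator has worst-case risk below $ch^{2j/(j+1)}$ on $U_j$. This explains the terminology and is not used in the proofs.

Let $\mathcal E$ be the symmetrized derivative. A *cascade* for $u$ is a tuple of fields $w_i\in L^1(\Omega,\mathrm{Sym}^i(\mathbb R^2))$, $0\le i\le k$, with $w_0=u$ and $w_k=0$, whose *residuals*

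$$\mu_i=\mathcal Ew_{i-1}-w_i,\qquad 1\le i\le k,$$

are finite Radon measures. We use two results from [BH]. First, $\mathcal R$ is finite exactly on $\mathrm{BV}(\Omega)\subset L^2(\Omega)$, and

$$\mathcal R(u)=\min\Big\{\sum_{i=1}^k\beta_i|\mu_i|(\Omega)\ \Big|\ w\text{ is a cascade for }u\Big\}. \tag{2.1}$$

Second, the Poincaré inequality for tensor-valued total generalized variation holds. After scaling, it states that for each cascade, each $s$-square $Q$, and $0\le i<k$, there is a tensor-valued polynomial $\pi_i$ of degree less than $k$ with

$$s^{-1}\|w_i-\pi_i\|_{L^1(Q)}\le\|w_i-\pi_i\|_{L^2(Q)}\le C\sum_{l>i}s^{l-i-1}|\mu_l|(Q). \tag{2.2}$$

It follows that

$$s^{i-1}\|w_i\|_{L^1(Q)}\le C\Big(\|w_0\|_{L^2(Q)}+\sum_{l=1}^ks^{l-1}|\mu_l|(Q)\Big). \tag{2.3}$$

Indeed, let $s=1$ and test $w_i=\mathcal Ew_{i-1}-\mu_i$ with $\pi_i$ times a fixed nonnegative bump function. Equivalence of norms on polynomials gives $\|\pi_i\|_1\le C(\|w_i-\pi_i\|_1+\|w_{i-1}\|_1+|\mu_i|(Q))$. Induction on $i$ and scaling yield (2.3).

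Since $\mathcal R$ is a seminorm, the optimality condition for (1.1) says that $g=f-u_\alpha=\xi+b-e$ satisfies

$$\langle g,v\rangle\le\mathcal R(v)\quad\text{for all }v\in L^2(\Omega),\qquad\langle g,u_\alpha\rangle=\mathcal R(u_\alpha). \tag{2.4}$$

The map $f\mapsto u_\alpha$ is nonexpansive in $L^2(\Omega)$ and fixes $0$. Note also that $\langle\xi,v\rangle$ is a centered Gaussian variable with standard deviation $h\|Pv\|$.

Let $\Pi_s$ be the orthogonal projection onto the functions which are polynomials of degree less than $k$ on each $s$-square.

**Lemma 2.2.** *Let $\lambda=C_0hL^{3/2}$ with $C_0$ sufficiently large. There is an event $\mathcal G$ of probability at least $1-h^8$ on which*

$$\|\Pi_r\xi\|_\infty\le\frac\lambda r,\qquad\langle\xi-\Pi_r\xi,v\rangle\le\frac{\lambda}{\tau(r)}\,\mathcal R(v) \tag{2.5}$$

*for all dyadic $r\ge h$, all weights $\alpha$, and all $v\in\mathrm{BV}(\Omega)$.*

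*Proof.* There are at most $2h^{-2}$ dyadic squares of width at least $h$. By the Gaussian tail bound, with probability at least $1-h^8$ we have $\|\Pi_s\xi\|_{L^2(Q)}\le ChL^{1/2}$ for all $s\ge h$ and all $s$-squares $Q$. This gives the first estimate.

Since $\Pi_h\xi=\xi$, the function $\xi-\Pi_r\xi$ is the sum of $(\Pi_{s/2}-\Pi_s)\xi$ over the dyadic $s\in[2h,r]$. On each $s$-square, this term has norm at most $ChL^{1/2}$ and is orthogonal to polynomials of degree less than $k$. Apply (2.2) with $i=0$ to an optimal cascade for $v$. Each of the at most $CL$ scales then contributes at most

$$ChL^{1/2}\sum_lr^{l-1}|\mu_l|(\Omega)\le ChL^{1/2}\,\mathcal R(v)/\tau(r).\qquad∎$$

## 3. Local upper bounds.

We first show what can be achieved. For dyadic $r\ge h$, consider the weights

$$\beta_i=2\lambda r^{i-1},\qquad 1\le i\le k. \tag{3.1}$$

**Proposition 3.1.** *There is a constant $C_1\ge1$ with the following property. Let the weights be given by (3.1), and let $\chi:\Omega\to\,]0,1]$ be Lipschitz with $|\nabla\chi|\le\chi/(C_1r)$. Let $\|u^\dagger\|_\infty\le1$, let $w^\dagger$ be a cascade for $u^\dagger$, and set $\nu^\dagger=\sum_i\beta_i|\mu_i^\dagger|$. Then*

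$$\mathbb E\int_\Omega\chi e^2\,\mathrm dx\le C\Big(\int_\Omega\chi\,\mathrm d\nu^\dagger+\int_\Omega\chi b^2\,\mathrm dx+\frac{\lambda^2}{r^2}\Big). \tag{3.2}$$

*Proof.* Since $\|e\|\le\|\xi\|+2$ and $\mathbb E\|\xi\|^4\le3$, the complement of $\mathcal G$ contributes at most $Ch^4$. We therefore work on $\mathcal G$. Let $w$ be an optimal cascade for $u_\alpha$, let $\nu=\sum_i\beta_i|\mu_i|$, and put

$$\Gamma=\sum_{i=1}^k\beta_i\int_\Omega|\nabla\chi|\,|w_{i-1}-w^\dagger_{i-1}|\,\mathrm dx.$$

The product rule, applied to the cascades $(1-\chi)w+\chi w^\dagger$ and $\chi(w-w^\dagger)$, gives

$$\mathcal R(u_\alpha-\chi e)\le\mathcal R(u_\alpha)+\int\chi\,\mathrm d(\nu^\dagger-\nu)+\Gamma,\qquad\mathcal R(\chi e)\le\int\chi\,\mathrm d(\nu^\dagger+\nu)+\Gamma.$$

By (2.4), $\mathcal R(u_\alpha-\chi e)\ge\mathcal R(u_\alpha)-\langle\xi+b-e,\chi e\rangle$. As $\tau(r)=2\lambda$, Lemma 2.2 yields

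$$\int\chi e^2\,\mathrm dx+\frac12\int\chi\,\mathrm d\nu\le\frac32\Big(\int\chi\,\mathrm d\nu^\dagger+\Gamma\Big)+\langle\Pi_r\xi+b,\chi e\rangle. \tag{3.3}$$

On each $r$-square $Q$, the function $\chi$ is comparable to its mean $\chi_Q$. Hence (2.3), applied to $w-w^\dagger$, shows that

$$\Gamma\le\frac C{C_1}\sum_Q\chi_Q\big((\nu+\nu^\dagger)(Q)+\lambda\|e\|_{L^2(Q)}\big)\le\frac C{C_1}\Big(\int\chi\,\mathrm d(\nu+\nu^\dagger)+\int\chi e^2\,\mathrm dx+\frac{\lambda^2}{r^2}\Big).$$

The last term in (3.3) is at most $\frac12\int\chi e^2+\int\chi b^2+\lambda^2/r^2$. For large $C_1$, the terms containing $\nu$ and $e$ are absorbed by the left-hand side. ∎

**Corollary 3.2.** *Fix $0<\gamma\le1/2$ and use (3.1) with $r\approx h^\gamma$. Then $\rho_0(\alpha)\le CL^3h^{2-2\gamma}$ and*

$$\rho_j(\alpha)\le CL^3\big(h^{1+(j-1)\gamma}+h^{2-2\gamma}\big),\qquad 1\le j\le k. \tag{3.4}$$

*Moreover, fix an open rectangle $\Omega'\subset\Omega$ and an open set $\Omega''\subset\Omega'$ at positive distance from $\Omega\setminus\Omega'$. If $u^\dagger\in U_1$, $u^\dagger\in W^{j-1,1}(\Omega')$, and $|D^ju^\dagger|(\Omega')\le1$, then $\mathbb E\|e\|^2_{L^2(\Omega'')}$ obeys the bound in (3.4).*

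*Proof.* The bound for $\rho_0$ is (3.2) with $\chi=1$. For the local statement, choose a smooth cutoff $\zeta$ which vanishes near $\Omega\setminus\Omega'$ and equals $1$ within a fixed distance $2\delta$ of $\Omega''$. Let $w_i^\dagger=\zeta\nabla^iu^\dagger$ for $1\le i<j$ and $w_i^\dagger=0$ for $i\ge j$.

By interpolation and the embedding $\mathrm{BV}\subset L^2$, we have $\|\nabla^iu^\dagger\|_{L^2(\Omega')}\le C$ for $i<j$. Thus $\nu^\dagger(\Omega)\le C\lambda$. Within distance $2\delta$ of $\Omega''$ we have $\nu^\dagger=\beta_j|D^ju^\dagger|$.

Take $\chi=\exp(-\mathrm{dist}(\cdot,\Omega'')/(C_1r))$. Then $\chi\le h^2$ at distance at least $\delta$ from $\Omega''$, so $\int\chi\,\mathrm d\nu^\dagger\le\beta_j+Ch^2$. The Poincaré inequality on pixels bounds $\int\chi b^2$ by $Ch\|u^\dagger\|_\infty|Du^\dagger|(\Omega)\le Ch$. For $j\ge2$, it gives the better bound $Ch^2(1+\|\nabla u^\dagger\|^2_{L^2(\Omega')})\le Ch^2$. Now apply (3.2). The global estimate is the case $\zeta=\chi=1$. ∎

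For $\gamma=1/(m+1)$, these weights are near-optimal on levels $1$ and $m$.

## 4. Three sources of error.

Let $\Omega_-$ and $\Omega_+$ be the left and right halves of $\Omega$. Our test images are gratings. Put $\varphi(t)=\sin^{2k}(\pi t)$, let $H_0\le1/8$ be a small constant, and for dyadic $H\in[h,H_0]$ and $0<A\le H$ define

$$u_{A,H}(x)=\begin{cases}A\varphi(x_1/H)&\text{if }1/8\le x_1\le3/8,\\0&\text{otherwise,}\end{cases}\qquad G=\frac AH. \tag{4.1}$$

For $u^\dagger=u_{A,H}$ we have $|Du^\dagger|(\Omega)=G/2$ and $\|b\|\le Ch$. There is a constant $\kappa\in\,]0,1]$ such that $u_{A,H}\in U_j$ whenever $A=\kappa H^j$ and $1\le j\le k$.

### 4.1. Remaining noise.

A small effective weight lets the noise through, regardless of what the image looks like elsewhere.

**Proposition 4.1.** *There is $c_0\in\,]0,1]$ with the following property. For each dyadic $r\in[h,1/2]$, there is an event of probability at least $1-Cr^2$ on which*

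$$\|e\|^2_{L^2(\Omega_+)}\ge c\,h^2/r^2$$

*for all weights with $\tau(r)\le c_0h$ and all $u^\dagger\in L^2(\Omega)$ vanishing on $\Omega_+$.*

*Proof.* In each $r$-square $Q\subset\Omega_+$, place a rescaled copy $\psi_Q$ of a fixed nonnegative bump function, with $\|\psi_Q\|=1$. Then

$$\mathcal R(\psi_Q)\le\min_i\beta_i\|\nabla^i\psi_Q\|_1\le C\tau(r),\qquad\|P\psi_Q\|\ge r^{-1}\int\psi_Q\,\mathrm dx=:c_1.$$

The variables $\langle\xi,\psi_Q\rangle$ are independent, and each has modulus at least $c_1h$ with probability greater than $0.3$. By Chebyshev's inequality, this happens for at least a quarter of the squares with probability at least $1-Cr^2$. On $\Omega_+$ we have $e=\xi-g$. For these squares and small $c_0$, (2.4) therefore gives $|\langle e,\psi_Q\rangle|\ge c_1h-C\tau(r)\ge c_1h/2$. Bessel's inequality completes the proof. ∎

### 4.2. Loss of contrast.

We need a nearly optimal test function in (1.2) for the grating.

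**Lemma 4.2.** *There is $C_2\ge1$ with the following property. Let $0<\delta\le1/4$, $0<a\le\beta_1$, and $C_2aH^{i-1}\le\beta_i$ for $i\ge2$. Then there is $g^\dagger\in L^2(\Omega)$ with $\langle g^\dagger,\cdot\rangle\le\mathcal R$ and*

$$\langle g^\dagger,u_{A,H}\rangle\ge\Big(1-\frac{\delta^2}2\Big)\frac{aG}2,\qquad\|g^\dagger\|\le\frac{Ca}{\delta^{1/2}H}.$$

*Proof.* Choose a smooth, odd, $1$-periodic function $p$ with $|p|\le1$ and $|p'|\le C/\delta$ which vanishes near $\frac12\mathbb Z$ and equals $\operatorname{sign}\varphi'$ at distance at least $c\delta$ from $\frac12\mathbb Z$. Since $\varphi'$ vanishes on $\frac12\mathbb Z$, a small $c$ ensures that $\int_0^1p\varphi'\ge2-\delta^2$.

Taking antiderivatives of mean zero, we find a periodic $V$ with $V^{(k-1)}=p$ whose derivatives of orders $0,\dots,k-1$ are bounded by $1$. Near each endpoint of $I=[1/(8H),3/(8H)]$, it is a polynomial of degree at most $k-2$. Outside $I$, replace $V$ by these polynomials, smoothly cut off over a length $T$. There $|V^{(k-1)}|\le C/T\le1$ if $T$ is a large constant, and all derivatives up to order $k$ are bounded by a constant. For small $H_0$, the function $V(x_1/H)$ has compact support in $]0,1[$.

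Let $\mathbf e_1=(1,0)$ and $\zeta\in\mathcal C_{\rm c}^\infty(]0,1[)$ with $0\le\zeta\le1$. The field $v=-aH^{k-1}V(x_1/H)\zeta(x_2)\,\mathbf e_1^{\otimes k}$ satisfies

$$|\mathrm{div}^{k-i}v|\le aH^{i-1}|V^{(k-i)}(x_1/H)|\le\beta_i$$

for large $C_2$, so it is admissible in (1.2). Letting $\zeta\uparrow1$, we see that $g^\dagger=-(a/H)V^{(k)}(x_1/H)$ obeys $\langle g^\dagger,\cdot\rangle\le\mathcal R$. The two estimates follow from one integration by parts and from $\int_0^1|p'|^2\le C/\delta$. ∎

**Proposition 4.3.** *Let $u^\dagger=u_{A,H}$. There is a constant $C_3$ such that the following statements hold on $\mathcal G$.*

1. *If $\tau(H)\ge C_3\lambda$, then $\|e\|\ge c\min\{A,\ \tau(H)/H\}$.*
2. *If $0<\delta\le1/4$, $\delta^2\beta_1\ge C_3\lambda$, and $\beta_i\ge C_2\beta_1H^{i-1}$ for $i\ge2$, then*
$$\|e\|\ge c\min\{A\delta^{5/2},\ \beta_1\delta^{-1/2}/H\}.$$

*Proof.* Let $C_3\ge8$, $\theta=\lambda/\tau(H)$, and $t=\|e\|+\|\Pi_H\xi+b\|\le\|e\|+C\lambda/H$. For $v\in\mathrm{BV}(\Omega)$, (2.4) gives $\mathcal R(u_\alpha)-\mathcal R(v)\le\langle g,u_\alpha-v\rangle$. By (2.5),

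$$(1-\theta)\mathcal R(u_\alpha)-(1+\theta)\mathcal R(v)\le t\big(\|e\|+\|u^\dagger-v\|\big). \tag{4.2}$$

We bound $\mathcal R(u_\alpha)$ from below by $\langle g^\dagger,u^\dagger\rangle-\|g^\dagger\|\|e\|$, with $g^\dagger$ from Lemma 4.2.

For statement 1, take $a=\tau(H)/C_2$, $\delta=1/4$, and $v=0$. For statement 2, take $a=\beta_1=\tau(H)$ and $v=\min\{u^\dagger,(1-\delta^2)A\}$. In the latter case,

$$\theta\le\delta^2/8,\qquad\mathcal R(v)\le(1-\delta^2)aG/2,\qquad\|u^\dagger-v\|\le CA\delta^{5/2},$$

because $\{\varphi>1-\delta^2\}$ has length at most $C\delta$ in each period. Moreover, $(1-\theta)(1-\delta^2/2)-(1+\theta)(1-\delta^2)\ge\delta^2/4$. In both cases, (4.2) thus implies

$$\delta^2aG\le C\Big(\frac{a\|e\|}{\delta^{1/2}H}+t\big(\|e\|+A\delta^{5/2}\big)\Big).$$

If $\|e\|\le cA\delta^{5/2}$ with $c$ small, the first term on the right is absorbed, and $t\ge c\,a\delta^{-1/2}/H$ follows. For large $C_3$, the difference $t-\|e\|\le C\lambda/H$ is at most half of this bound. ∎

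### 4.3. Staircasing.

The next result covers the case in which the first-order weight is moderate and the higher-order weights are large. It does not assume that the weights dominate the noise as in Lemma 2.2.

**Proposition 4.4.** *Let $u^\dagger=u_{A,H}$, let $\Lambda\ge1$, and let $r_1$ be dyadic. Suppose that the weights are deterministic and that*

$$h^2\le\beta_1\le\Lambda h,\qquad\beta_i\ge\beta_1r_1^{\,i-1}\quad(i\ge2), \tag{4.3}$$

$$r_1\ge L\Lambda^4H,\qquad AH\ge L^2\Lambda^3h,\qquad H^2\ge L\Lambda hG. \tag{4.4}$$

*Then, with probability at least $1-\exp(-cL^2/H^2)$,*

$$\|e\|^2\ge c\,\frac{hG}\Lambda. \tag{4.5}$$

*Proof.* Set

$$K=\lceil C_4\Lambda^2\rceil,\qquad t^2=c_*\frac{hG}\Lambda,\qquad N=\frac{C_5t^2}{h^2K}.$$

The constants $C_5\ge512$, $C_4\ge1$, and $c_*>0$ will be chosen in this order, and $h$ is small depending on them. In Steps 1–4, the constants $c,C$ do not depend on these three. Since $GH^2=AH$, (4.4) implies

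$$t^2/h^2\ge c_*L^2/H^2. \tag{4.6}$$

The quantity $\|e\|$ is an $h$-Lipschitz function of the vector of pixel values of $\xi$. By Gaussian concentration [BLM], its deviation from a median, in either direction, exceeds $y$ with probability at most $\exp(-y^2/(2h^2))$. In view of (4.6), it suffices to show that a median is at least $t/2$. Suppose otherwise. Then

$$\mathbb P(\|e\|>t)\le\exp\big(-t^2/(8h^2)\big). \tag{4.7}$$

*Step 1: The field $w_1$ is almost constant on $H$-squares.* Let $w$ be an optimal cascade for $u_\alpha$. Comparison with the cascade $(u_\alpha,0,\dots,0)$ gives

$$\sum_{i\ge2}\beta_i|\mu_i|(\Omega)\le\beta_1\|w_1\|_1.$$

Choose a dyadic $s\approx(Hr_1)^{1/2}$ in $[H,r_1]$. By (2.2) and (4.3), there is a field $\pi$, polynomial of degree less than $k$ on each $s$-square, with

$$\|w_1-\pi\|_1\le C\sum_{i\ge2}s^{i-1}|\mu_i|(\Omega)\le C\frac s{r_1}\|w_1\|_1.$$

Its piecewise gradient has $L^1$-norm at most $C\|w_1\|_1/s$. The field $\tilde w$ obtained by averaging $\pi$ over $H$-squares therefore satisfies

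$$\|w_1-\tilde w\|_1\le C(H/r_1)^{1/2}\|w_1\|_1\le\frac{\|w_1\|_1}{2K},$$

and hence $\|w_1-\tilde w\|_1\le\|\tilde w\|_1/K$. Round the values of $\tilde w$ to the lattice $(G/K)\mathbb Z^2$ and call the result $\bar w$.

For an $H$-square $B$, let $\sigma_B=|\bar w_B|+G$ if $B$ lies in the strip $1/8\le x_1\le3/8$, and $\sigma_B=|\bar w_B|$ otherwise. Then

$$M:=\sum_B\sigma_BH^2=\|\bar w\|_1+\frac G4,\qquad\|w_1-\bar w\|_1\le\frac{8M}K. \tag{4.8}$$

If $\|\xi\|\le2$, then $\|u_\alpha\|\le3$ and $\mathcal R(u_\alpha)\le\|f\|^2/2\le5$. As all $\beta_i\ge h^{k+1}$, (2.3) gives $\|w_1\|_1\le Ch^{-k-1}$. Also, $G/K\ge h$ by (4.4). Hence in this case $\bar w$ belongs to a deterministic set $\mathcal W$ of fields, constant on $H$-squares, with

$$\#\mathcal W\le\exp(CL/H^2). \tag{4.9}$$

*Step 2: Thin bands.* The following construction is deterministic. Fix any $\bar w\in\mathcal W$, define $\sigma_B$ and $M$ as above, and put $U(x)=u^\dagger(x)-\bar w_B\cdot x$ on $B$.

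Each $B$ contains an $H/8$-square $B'$ on which $|\nabla U|\le C\sigma_B$ and one partial derivative of $U$ has constant sign and modulus at least $c\sigma_B$. Outside the strip this is clear. Inside it, we use that $\varphi'\ge c$ on $[1/8,1/4]$ and $\varphi'\le-c$ on $[3/4,7/8]$. We can thus choose $B'$ such that $|\partial_1U|\ge cG+|(\bar w_B)_1|$ there, while $\partial_2U=-(\bar w_B)_2$.

Keep only the squares with $\sigma_B\ge M/2$. They contribute at least $M/2$ to the sum defining $M$. For each of them, choose an integer power $\ell_B$ of $2$ with

$$M/N\le\sigma_B\ell_B^2<4M/N. \tag{4.10}$$

Since $M/2\le\sigma_B\le M/H^2$, we have $H^2/N\le\ell_B^2\le8/N$. Up to factors depending on $C_4,C_5,c_*$, the number $N$ equals $G/(h\Lambda^3)$. The last two conditions in (4.4) therefore give, uniformly as $h\to0$,

$$\ell_B/H\to0,\qquad\ell_B/(Kh)\to\infty. \tag{4.11}$$

Divide each retained $B'$ into $\ell_B$-squares $Q$. These are unions of pixels, and by (4.10) their total number lies between $N/512$ and $N/64$.

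Consider one such $Q$, with center $x_Q$, and write $\ell=\ell_B$ and $\sigma=\sigma_B$. Let $\zeta_Q=\min\{1,4\,\mathrm{dist}(\cdot,\mathbb R^2\setminus Q)/\ell\}$ and $a_Q=c_2\sigma\ell/K$, where $c_2$ is a small constant. For $0\le l<K$, define

$$y_l=U(x_Q)+4la_Q,\qquad T_{Q,l}(y)=(a_Q-|y-y_l|)^+,\qquad\psi_{Q,l}=\zeta_Q\,T_{Q,l}(U).$$

Take the segments of length $\ell/2$ in the direction of the distinguished partial derivative whose midpoints are offset from $x_Q$ by at most $c\ell$ in the other direction. If $c$ and $c_2$ are small, then $\zeta_Q=1$ on these segments, and on each of them $U$ runs through the supports of all $T_{Q,l}$. Hence

$$\int\psi_{Q,l}\,\mathrm dx\ge c\,\ell a_Q^2/\sigma\ge c\,a_Q\ell^2/K.$$

By (4.11), $U$ oscillates by less than $a_Q$ on each pixel of $Q$. Both $\psi_{Q,l}$ and $P\psi_{Q,l}$ thus vanish outside the band $\{x\in Q:|U(x)-y_l|<2a_Q\}$. These bands are disjoint, and each has area at most $C\ell^2/K$. The Cauchy–Schwarz inequality and (4.10) now give

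$$\frac{cM}{NK^{3/2}}\le\|P\psi_{Q,l}\|\le\|\psi_{Q,l}\|\le\frac{CM}{NK^{3/2}}. \tag{4.12}$$

The total number $n$ of pairs $(Q,l)$ satisfies

$$C_5t^2/512\le nh^2\le C_5t^2/64. \tag{4.13}$$

*Step 3: Reflecting the noise.* For fixed $\bar w$, the variables $Z_{Q,l}=\langle\xi,\psi_{Q,l}\rangle/(h\|P\psi_{Q,l}\|)$ are independent and standard normal. Put

$$\eta=-2h\sum Z_{Q,l}\frac{P\psi_{Q,l}}{\|P\psi_{Q,l}\|},\qquad z_0=-\sum\operatorname{sign}(Z_{Q,l})\,\psi_{Q,l}.$$

Then $\xi+\eta$ is an orthogonal reflection of $\xi$ and has the same law. Let $u'$ solve (1.1) with data $f+\eta$. By (4.7), (4.13), and the Chernoff bound, the inequalities

$$\|u'-u^\dagger\|\le t,\qquad\sum|Z_{Q,l}|\ge n/2,\qquad\sum Z_{Q,l}^2\le4n \tag{4.14}$$

hold with probability at least $1-3\exp(-ct^2/h^2)$. By (4.6) and (4.9), they hold for all $\bar w\in\mathcal W$ simultaneously with probability tending to $1$.

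Since $\mathbb P(\|\xi\|\le2)\ge3/4$, we can fix a realization for which this is the case and, in addition, $\|\xi\|\le2$ and $\|e\|\le t$. From now on, $\bar w$ is the field which Step 1 assigns to this realization. By (4.12) and (4.14),

$$\langle\eta,z_0\rangle=2h\sum|Z_{Q,l}|\,\|P\psi_{Q,l}\|\ge\frac{c\,hnM}{NK^{3/2}},\qquad\|z_0\|\le\frac{C\sqrt n\,M}{NK^{3/2}},\qquad\|\eta\|\le4h\sqrt n. \tag{4.15}$$

*Step 4: A local change of contrast.* Write $u=u_\alpha$. The function $F_Q=-\sum_l\operatorname{sign}(Z_{Q,l})T_{Q,l}$ is $1$-Lipschitz and bounded by $a_Q$. With $B$ denoting the $H$-square containing $Q$, define

$$z(x)=\sum_Q\zeta_Q(x)\,F_Q\big(u(x)-\bar w_B\cdot x\big).$$

Replacing $u$ by $u^\dagger$ here gives $z_0$, so $\|z-z_0\|\le t$. By the chain rule for scalar BV functions [AFP, Theorem 3.99], there is a Borel function $\omega$ with $|\omega|\le1$ such that

$$Dz=\omega\,(Du-\bar w)+\sum_QF_Q(u-\bar w_B\cdot x)\nabla\zeta_Q.$$

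Recall that $\mu_1=Du-w_1$. By (4.8) and (4.10),

$$|Dz-\omega\mu_1|(\Omega)\le\|w_1-\bar w\|_1+C\sum_Qa_Q\ell_B\le CM/K.$$

Use the fields $w_1,\dots,w_{k-1}$ in cascades for both $u+z$ and $u-z$. Since $|(1+\omega)\mu_1|+|(1-\omega)\mu_1|=2|\mu_1|$, we obtain

$$\mathcal R(u+z)+\mathcal R(u-z)-2\mathcal R(u)\le C\Lambda hM/K. \tag{4.16}$$

To bound the same expression from below, let $g'=f+\eta-u'$. By (2.4) for both minimizers, $\langle g'-g,u'\rangle\ge0$ and

$$\begin{aligned}\mathcal R(u+z)+\mathcal R(u-z)-2\mathcal R(u)&\ge\langle g',u+z\rangle+\langle g,u-z\rangle-2\langle g,u\rangle\\&\ge\langle g'-g,\ z+u-u'\rangle\\&\ge\langle\eta,z_0\rangle-2t\|z_0\|-3t(\|\eta\|+2t).\end{aligned}$$

In the last line we used $g'-g=\eta+u-u'$, $\|u-u'\|\le2t$, and $\|z-z_0\|\le t$.

By (4.13) and (4.15), we can fix $C_5$ so large that $2t\|z_0\|\le\frac12\langle\eta,z_0\rangle$. As $n\ge KN/512$, comparison with (4.16) gives

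$$\frac{c\,hM}{K^{1/2}}\le\frac{C\Lambda hM}K+C\sqrt{C_5}\;t^2.$$

Fix $C_4$ so large that the first term on the right is at most half of the left-hand side. Since $M\ge G/4$, it follows that $t^2\ge c'hG/\Lambda$, where $c'>0$ does not depend on $c_*$. For $c_*<c'$, this is a contradiction. ∎

## 5. Incompatible regularity levels.

### 5.1. One image for all weights.

We now choose a grating for which every weight vector produces one of the three errors.

**Theorem 5.1.** *Fix $2\le j<m\le k$, and let $\Delta=\frac1{j+1}-\frac1{m+1}$ and $\varepsilon=\Delta/100$. For each sufficiently small $h$ there is an image $u^\dagger\in U_j$, vanishing for $x_1>3/8$, such that every deterministic $\alpha\in\,]0,\infty[^k$ satisfies*

$$\mathbb E\|e\|^2_{L^2(\Omega_-)}\ge h^{\frac{2j}{j+1}-\varepsilon}\qquad\text{or}\qquad\mathbb E\|e\|^2_{L^2(\Omega_+)}\ge h^{\frac{2m}{m+1}-\varepsilon}. \tag{5.1}$$

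*Proof.* Choose $X\approx h^{-\Delta/8}$ such that $H=Xh^{1/(j+1)}$ is dyadic, and choose a dyadic

$$r\approx X^6H\approx h^{\frac1{m+1}+\frac\Delta8}.$$

Let $u^\dagger=u_{A,H}$ with $A=\kappa H^j$. With $t_j=h^{j/(j+1)}$, we have

$$A=\kappa X^jt_j,\qquad h/H=t_j/X,\qquad hG=\kappa X^{j-1}t_j^2,\qquad AH=\kappa X^{j+1}h.$$

Every positive power of $X$ dominates every power of $L$. We distinguish four cases. In each of them, the stated estimate holds with probability tending to $1$, uniformly in $\alpha$.

*Case 1: $\tau(r)\le c_0h$.* Proposition 4.1 gives

$$\|e\|^2_{L^2(\Omega_+)}\ge c\,h^{\frac{2m}{m+1}-\frac\Delta4}. \tag{5.2}$$

In the remaining cases, $\beta_i>c_0hr^{i-1}$ for all $i$. In particular, $\beta_iH^{1-i}\ge cX^6h$ for $i\ge2$.

*Case 2: $\beta_1\ge X^2h$.* Then $\tau(H)\ge X^2h$, and statement 1 of Proposition 4.3 gives $\|e\|\ge cXt_j$.

If $\beta_1<X^2h$, let $r_1$ be the largest dyadic number not exceeding $c_0r/X^2$. Then $r_1\approx X^4H$, and $\beta_i\ge\beta_1r_1^{\,i-1}$ for $i\ge2$.

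*Case 3: $X^{9/10}h\le\beta_1<X^2h$.* Put $\delta=X^{-2/5}$. Since $\delta^2\beta_1\ge X^{1/10}h\ge C_3\lambda$ and $r_1\ge C_2H$, statement 2 of Proposition 4.3 applies. It gives

$$\|e\|\ge c\min\{X^{j-1},X^{1/10}\}\,t_j=cX^{1/10}t_j.$$

*Case 4: $\beta_1<X^{9/10}h$.* Put $\Lambda=X^{9/10}$. Then (4.3) holds. The three conditions in (4.4) follow, respectively, from $r_1\approx X^4H$, from $AH\ge\kappa X^3h$, and from $G\le H$ together with $H\ge Xh^{1/3}$. Proposition 4.4 gives

$$\|e\|^2\ge cX^{j-1-9/10}t_j^2\ge cX^{1/10}t_j^2.$$

In Cases 2–4 we have thus shown that

$$\|e\|^2\ge c\,h^{\frac{2j}{j+1}-\frac\Delta{80}}. \tag{5.3}$$

The case depends only on $\alpha$, so (5.2) or (5.3) also holds in expectation. For small $h$, the right-hand side of (5.2) exceeds the second bound in (5.1), and that of (5.3) exceeds the sum of both bounds. ∎

By Corollary 3.2, some weights achieve the rate of level $j$ on $\Omega_-$ for this image, and other weights achieve the rate of level $m$ on $\Omega_+$, up to logarithms. The loss is caused by using the same weights on both halves.

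**Corollary 5.2.** *Let $J\subset\{1,\dots,k\}$. A family of weights which is near-optimal on every level in $J$ exists if and only if $J$ contains at most one element greater than $1$.*

*Proof.* If $J\subset\{1,m\}$, apply Corollary 3.2 with $\gamma=1/(m+1)$. Conversely, let $j,m\in J$ with $2\le j<m$. In Case 1 above, (5.2) also holds for the image $0\in U_m$, so $\rho_m(\alpha)\ge h^{2m/(m+1)-\varepsilon}$. In Cases 2–4, $\rho_j(\alpha)\ge h^{2j/(j+1)-\varepsilon}$. ∎

*Remark* 5.3. The weights in Theorem 5.1 may depend on $u^\dagger$. If they are restricted to $]0,h^{-1}]^k$, they may also depend on the noise: with probability tending to $1$, the alternative (5.1) holds without the expectations for all such $\alpha$ simultaneously.

Indeed, the events used in Cases 1–3 do not depend on $\alpha$. The weights in Case 4 lie in $[h^{k+1},h^{-1}]^k$. Among them we can therefore select $h^{-C}$ vectors such that every $\alpha$ in Case 4 is within relative distance $h^4$, in each component, of a selected $\alpha'$. Adding the optimality conditions for $\alpha$ and $\alpha'$ gives

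$$\|u_\alpha-u_{\alpha'}\|^2\le Ch^4\big(\mathrm{TGV}^k_\alpha(u_\alpha)+\mathrm{TGV}^k_{\alpha'}(u_{\alpha'})\big)\le Ch^4\|f\|^2.$$

A union bound in Proposition 4.4 over the selected vectors finishes the argument.

### 5.2. The exact trade-off.

We have not optimized the exponent $\varepsilon$. If the weights are required to be near-optimal on level $1$, which contains images with edges, the bounds of sections 3 and 4 match.

**Theorem 5.4.** *Fix $2\le j\le k$, $0<\gamma<1/(j+1)$, and $q\ge4$. Let $\mathcal A_h$ be the set of deterministic weights with*

$$\rho_1(\alpha)\le L^qh,\qquad\rho_0(\alpha)\le L^qh^{2-2\gamma}.$$

*For all sufficiently small $h$, this set is nonempty, and*

$$L^{-C}h^{1+(j-1)\gamma}\le\inf_{\alpha\in\mathcal A_h}\rho_j(\alpha)\le CL^3h^{1+(j-1)\gamma}. \tag{5.4}$$

*Proof.* The weights of Corollary 3.2 belong to $\mathcal A_h$. They give the upper bound because $1+(j-1)\gamma<2-2\gamma$.

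Let $\alpha\in\mathcal A_h$, and choose a dyadic $r\approx L^{-q}h^\gamma$. If $\tau(r)\le c_0h$, Proposition 4.1 would give $\rho_0(\alpha)\ge cL^{2q}h^{2-2\gamma}$. Hence

$$\beta_i>c_0hr^{i-1},\qquad 1\le i\le k. \tag{5.5}$$

Put $\Lambda=L^{q+1}$. We claim that $\beta_1\le\Lambda h$. Otherwise, take a dyadic $H\approx(\Lambda h)^{1/2}$ and $A=\kappa H$, so that $u_{A,H}\in U_1$. As $\gamma<1/2$, (5.5) implies $\tau(H)\ge\Lambda h\ge C_3\lambda$. Statement 1 of Proposition 4.3 then gives $\rho_1(\alpha)\ge c\Lambda h$, a contradiction.

Now let $r_1$ be the largest dyadic number not exceeding $c_0r/\Lambda$, let $H$ be the largest one not exceeding $r_1/(L\Lambda^4)$, and put $A=\kappa H^j$. Then (4.3) and the first condition in (4.4) hold, and $H\ge L^{-C}h^\gamma$. The other two conditions in (4.4) follow from $(j+1)\gamma<1$ and $G\le H$. Proposition 4.4 yields

$$\rho_j(\alpha)\ge c\,hH^{j-1}/\Lambda\ge L^{-C}h^{1+(j-1)\gamma}.\qquad∎$$

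*Example* 5.5. Let $2\le j<m\le k$ and $\gamma=1/(m+1)$. Since $\rho_0\le\rho_m$, Theorem 5.4 applies to all weights which are near-optimal on levels $1$ and $m$, and the weights of Corollary 3.2 are of this kind. The best risk of such weights on level $j$ is therefore $h^{(m+j)/(m+1)}$, up to logarithms. For $k=3$, we obtain the following rates.

| Required levels | Level 1 | Level 2 | Level 3 |
|---|---|---|---|
| Each one separately | $h$ | $h^{4/3}$ | $h^{3/2}$ |
| 1 and 3 together | $h$ | $h^{5/4}$ | $h^{3/2}$ |

As $m$ increases, the exponent $(m+2)/(m+1)$ on level $2$ decreases to $1$, which is the exponent for images that merely have bounded variation.

## 6. Conclusions.

In the planar model (1.1), (1.3), total generalized variation with constant weights can be near-optimal on the level of bounded variation and on any one higher level, and the higher rate holds locally. For $k=2$, this confirms the selective regularization described in [BKP] in terms of rates. Raising the order enlarges the choice of the higher level but never allows two such levels at once. When the first level is treated near-optimally, the cost on the intermediate levels is given by (5.4), and the lower bound comes from staircasing on gentle slopes.

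The best exponent in Theorem 5.1 remains open, as do the corresponding results in other dimensions and for finite-difference discretizations. The lower bounds do not cover spatially varying weights. It would be useful to know whether a data-driven choice of such weights can attain all $k$ rates at once.
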